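\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Convergence Proof for Stochastic Policy Gradient
in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods learn to control a Markov decision process by stochastic ascent on the expected discounted reward. For Gaussian policies whose mean lies in a reproducing kernel Hilbert space (RKHS), Paternain, Bazerque, Small and Ribeiro showed that the gradient vanishes along the iterates with probability one. We give a short, self-contained proof based on two observations: (i) The inequality $e^x\geq 1+x$ yields the policy gradient formula and the smoothness of the objective together. (ii) The cube of the gradient norm has absolutely summable increments. Observation (i) avoids differentiating trajectory densities. Observation (ii) replaces both martingale convergence and the analysis of level crossings. The original theorem is worded as convergence of the policies themselves. We show that this literal reading is false, so that the vanishing of the gradient, which is what the original proof concludes, is the correct statement.
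\end{abstract}

\section{Introduction}

In a Markov decision process (MDP) an agent chooses actions that influence its present reward and its future states. When the dynamics are unknown, the agent can improve its policy by following gradients estimated from sample trajectories \cite{williams,sutton}. Taking the policy in a reproducing kernel Hilbert space (RKHS) makes this possible without fixing a finite parametrization \cite{lever}. Paternain, Bazerque, Small and Ribeiro \cite{pbsr} constructed an unbiased gradient estimate for this setting. Their main result \cite[Theorem 1]{pbsr} is that the resulting ascent method becomes stationary with probability one.

The proof in \cite{pbsr} bounds differences of gradients by a linear plus a quadratic term, which calls for third moments of the estimate. It then shows that a scalar submartingale converges, that an RKHS-valued noise martingale converges, and that the gradient norm cannot keep crossing a positive level. Vanishing gradients are classical for smooth objectives in finite dimension \cite{bt}. The simplest proof we know is Orabona's \cite{orabona}; see \cite{liuyuan,limilzarek} for accounts and extensions. It allows more general noise than is needed here, and combines the convergence of the noise martingale with a lemma on numerical series that extends \cite[Proposition 2]{alber}. A stochastic lemma of the same kind is recorded in \cite[Proposition 3.2]{gp}. If the estimates are uniformly bounded, as in \cite{zhang,kar}, the noise martingale can be dropped and a crossing argument suffices \cite{kar}, but Gaussian exploration makes them unbounded. Another route, due to Bottou \cite{bottou}, applies a quasimartingale convergence theorem to the squared gradient norm and needs third derivatives of the objective.

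Our aim is to prove the theorem without any of these tools. This paper contributes the following:
\begin{itemize}
\item[(i)] A single estimate that gives differentiability of the expected reward, the policy gradient formula and Lipschitz continuity of the gradient (Proposition \ref{prop_smooth}).
\item[(ii)] A proof that the gradient vanishes almost surely (Theorem \ref{thm_main}) which consists of summing two series of expectations (Section \ref{sec_convergence}).
\item[(iii)] A counterexample showing that the policies themselves need not converge, contrary to the wording of \cite[Theorem 1]{pbsr} (Example \ref{ex_iterates}).
\end{itemize}

To establish smoothness [cf. (i)] one usually bounds the Hessian of the expected reward \cite{papini,yuan}. We work instead with the likelihood ratio of two policies. Its linearization error has mean zero and is bounded below by a quadratic. As in Scheff\'e's lemma \cite{scheffe}, these two facts control its absolute mean. The resulting remainder bound agrees with the one known for parametric Gaussian policies \cite{yuan}; our contribution here is only the derivation.

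To establish convergence [cf. (ii)] we borrow a device from control theory. If $f$ is square integrable on $[0,\infty)$ and $\dot f$ is bounded, then $(f^3)'=3f^2\dot f$ is integrable, so $f$ has a limit, which must be zero. This is Tao's alternative to Barb\u{a}lat's lemma \cite{tao}; see also \cite{farkas}. We observe that the computation survives random, unbounded steps once expectations are taken. To our knowledge it has not been used in this way for stochastic gradient methods.

The complete proof consists of Propositions \ref{prop_smooth} and \ref{prop_estimate} and Section \ref{sec_convergence}. It uses no result of \cite{pbsr} or of the other works above. Section \ref{sec_sparse} is a supplement on the sparse variant of the algorithm, and the Appendix contains the counterexamples.

\section{Problem Formulation}\label{sec_problem}

We adopt the model of \cite{pbsr}. States $s_t$ belong to a measurable space $\cS$ and actions $a_t$ to $\R^p$. The initial state has a fixed law, and $s_{t+1}$ is drawn from a transition kernel $P(\cdot|s_t,a_t)$. Policies are elements of an RKHS $\cH$ of functions $h:\cS\to\R^p$ with a normalized kernel $\kappa$. Writing $\kappa_s=\kappa(s,\cdot)$ and $|\cdot|$ for the Euclidean norm, all we use is that for $c\in\R^p$
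\begin{equation}\label{eqn_rkhs}
\langle h,\kappa_s c\rangle=h(s)^\top c,\qquad \|\kappa_s c\|\leq |c|.
\end{equation}
In particular $|h(s)|\leq\|h\|$. For measurability we take $\cH$ to be separable and its elements measurable, which is automatic for continuous policies on a compact subset of $\R^n$.

Under policy $h$ the action $a_t$ is drawn from the density $\pi_h(\cdot|s_t)$ of $\mathcal{N}(h(s_t),\Sigma)$, where $\Sigma$ has smallest eigenvalue $\lambda>0$. Thus
\begin{equation}\label{eqn_score}
\zeta_t:=\Sigma^{-1}(a_t-h(s_t))\sim\mathcal{N}(0,\Sigma^{-1})
\end{equation}
is independent of $(s_0,a_0,\ldots,s_t)$. We write $\E_h$ for expectations under this policy. The agent collects rewards $r_t=r(s_t,a_t)$, on which the only condition is the following.

\begin{assumption}\label{ass_reward}
The function $r$ is measurable and $|r|\leq B_r$ for some $B_r>0$.
\end{assumption}

For a discount factor $\gamma\in(0,1)$, the objective is
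\begin{equation}
U(h):=\sum_{t=0}^\infty\gamma^t\,\E_h[r_t].
\end{equation}
Let $Q(s,a;h)$ be the same sum for the process started at $(s_0,a_0)=(s,a)$. Both $|U|$ and $|Q|$ are at most $B_r/(1-\gamma)$. The policy gradient of \cite{sutton,lever} is the series
\begin{equation}\label{eqn_g}
g(h):=\sum_{t=0}^\infty\gamma^t\,
\E_h\big[Q(s_t,a_t;h)\,\kappa_{s_t}\zeta_t\big],
\end{equation}
which converges absolutely in $\cH$ by \eqref{eqn_rkhs} and \eqref{eqn_score}. The next proposition contains everything we need to know about it.

\begin{proposition}\label{prop_smooth}
Let $K:=B_r/(\lambda(1-\gamma)^2)$. For all $h,v\in\cH$, the remainder $\Delta(h,v):=U(h+v)-U(h)-\langle g(h),v\rangle$ satisfies
\begin{equation}\label{eqn_remainder}
|\Delta(h,v)|\leq K\|v\|^2.
\end{equation}
Consequently $U$ is Fr\'echet differentiable, $\nabla U=g$, and $\nabla U$ is Lipschitz with constant $L:=6K$.
\end{proposition}

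\begin{proof}
Define
\begin{equation*}
Z_t:=\sum_{j=0}^t v(s_j)^\top\zeta_j,\qquad
A_t:=\frac12\sum_{j=0}^t v(s_j)^\top\Sigma^{-1}v(s_j).
\end{equation*}
The initial law and the transitions do not depend on the policy. Hence the law of $(s_0,a_0,\ldots,s_t,a_t)$ under $h+v$ has, with respect to its law under $h$, the density
\begin{equation*}
\prod_{j=0}^t\frac{\pi_{h+v}(a_j|s_j)}{\pi_h(a_j|s_j)}
=e^{Z_t-A_t}=:1+Z_t+R_t.
\end{equation*}
This density has mean one and $\E_h[Z_t]=0$ by \eqref{eqn_score}, so $\E_h[R_t]=0$. Also $R_t\geq-A_t$, because $e^x\geq1+x$. Therefore $|R_t|\leq R_t+2A_t$ and
\begin{equation}\label{eqn_R}
\E_h|R_t|\leq2\,\E_h[A_t]\leq(t+1)\|v\|^2/\lambda.
\end{equation}
Changing measure in each term of $U(h+v)$ gives
\begin{equation*}
U(h+v)-U(h)=\sum_{t=0}^\infty\gamma^t\E_h[r_tZ_t]
+\sum_{t=0}^\infty\gamma^t\E_h[r_tR_t].
\end{equation*}
Since $\sum_t(t+1)\gamma^t=(1-\gamma)^{-2}$, the second series is at most $K\|v\|^2$ in absolute value by \eqref{eqn_R}. For the same reason Fubini's theorem applies to the first series, which equals
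\begin{equation*}
\sum_{j=0}^\infty\gamma^j\,
\E_h\Big[v(s_j)^\top\zeta_j\sum_{t=j}^\infty\gamma^{t-j}r_t\Big].
\end{equation*}
By the Markov property the inner sum can be replaced by $Q(s_j,a_j;h)$, and by \eqref{eqn_rkhs} the result is $\langle g(h),v\rangle$. This proves \eqref{eqn_remainder}. Finally, the definition of $\Delta$ gives, for every $w\in\cH$,
\begin{multline*}
\langle g(h+v)-g(h),w\rangle\\
=\Delta(h,v+w)-\Delta(h,v)-\Delta(h+v,w).
\end{multline*}
When $\|w\|=\|v\|$ the right side is at most $(4+1+1)K\|v\|^2$. Maximizing over such $w$ yields $\|g(h+v)-g(h)\|\leq6K\|v\|$.
\end{proof}

\section{Stochastic Policy Gradient}\label{sec_algorithm}

\subsection{The Gradient Estimate}

We recall the estimate of \cite[Algorithms 1 and 2]{pbsr}. Call $T$ a geometric horizon if $\mathbb{P}(T=t)=(1-\gamma)\gamma^t$ for $t\geq0$. Horizons are drawn independently of each other and of the trajectories. To estimate $Q(s,a;h)$, run the policy from $(s,a)$ up to a geometric horizon $T'$ and set\footnote{In \cite{pbsr} this sum is multiplied by $1-\gamma$, a factor that must be omitted for the estimate to be unbiased. Keeping it only replaces the step size $\eta_k$ by $(1-\gamma)\eta_k$, so Theorem \ref{thm_main} covers both versions.}
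\begin{equation}
\hat Q(s,a):=\sum_{t=0}^{T'}r_t.
\end{equation}
To estimate the gradient, run the policy from the initial law up to a geometric horizon $T$ and reflect the last action to obtain $\bar a_T:=2h(s_T)-a_T$. With two fresh runs for $\hat Q$, set
\begin{equation}\label{eqn_estimate}
\hat g(h):=\frac{\hat Q(s_T,a_T)-\hat Q(s_T,\bar a_T)}{2(1-\gamma)}
\,\kappa_{s_T}\zeta_T.
\end{equation}
The following verification condenses that of \cite{pbsr}, except that a second moment is now enough.

\begin{proposition}\label{prop_estimate}
For every $h\in\cH$ we have $\E[\hat g(h)]=\nabla U(h)$ and
\begin{equation}\label{eqn_sigma}
\E\|\hat g(h)\|^2\leq\sigma^2:=
\frac{(1+\gamma)B_r^2\operatorname{tr}(\Sigma^{-1})}{(1-\gamma)^4}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\mathbb{P}(T'\geq t)=\gamma^t$ and $|r_t|\leq B_r$, we have $\E[\hat Q(s,a)]=Q(s,a;h)$ and
\begin{equation*}
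\E[\hat Q(s,a)^2]\leq B_r^2\,\E[(T'+1)^2]
=\frac{(1+\gamma)B_r^2}{(1-\gamma)^2}.
\end{equation*}
Let $X:=(1-\gamma)^{-1}\hat Q(s_T,a_T)\kappa_{s_T}\zeta_T$. Conditioning on $(T,s_T,a_T)$ shows that $\E[X]$ is the series \eqref{eqn_g}. It also shows that $\E\|X\|^2\leq\sigma^2$, because $\E|\zeta_T|^2=\operatorname{tr}(\Sigma^{-1})$. Reflecting the action changes $\zeta_T$ to $-\zeta_T$ and preserves the law of $(s_T,a_T)$. Hence $\hat g(h)$ is the average of two variables distributed as $X$. The claims follow from linearity and the convexity of $\|\cdot\|^2$.
\end{proof}

\subsection{The Convergence Theorem}

Starting from any $h_0\in\cH$, the algorithm performs the update
\begin{equation}\label{eqn_update}
h_{k+1}=h_k+\eta_k\hat g_k,
\end{equation}
with deterministic step sizes $\eta_k>0$ such that
\begin{equation}\label{eqn_steps}
\sum_{k=0}^\infty\eta_k=\infty,\qquad
\sum_{k=0}^\infty\eta_k^2<\infty.
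\end{equation}
Let $\E_k$ denote expectation given $\cF_k$, the $\sigma$-algebra generated by $h_0,\ldots,h_k$. If $\hat g_k$ is a fresh sample of $\hat g(h_k)$, Proposition \ref{prop_estimate} says that
\begin{equation}\label{eqn_oracle}
\E_k[\hat g_k]=\nabla U(h_k),\qquad \E_k\|\hat g_k\|^2\leq\sigma^2.
\end{equation}

\begin{theorem}\label{thm_main}
Let Assumption \ref{ass_reward} hold and let $h_k$ follow \eqref{eqn_update}--\eqref{eqn_steps}. Here $\hat g_k$ is the estimate \eqref{eqn_estimate}, or any other estimate that satisfies \eqref{eqn_oracle} for some constant $\sigma$. Then, with probability one,
\begin{equation}\label{eqn_conclusion}
\lim_{k\to\infty}\|\nabla U(h_k)\|=0,
\end{equation}
and every limit point of $(h_k)$ is a critical point of $U$. In particular, $H^*=\lim_kh_k$ is critical whenever it exists.
\end{theorem}

\begin{proof}
See Section \ref{sec_convergence}.
\end{proof}

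The limit \eqref{eqn_conclusion} is the conclusion reached at the end of the proof in \cite[Section IV]{pbsr}. We obtain it without the third moments and the monotone step sizes used there. The statement of \cite[Theorem 1]{pbsr} also asserts that $H^*$ exists. That assertion is not argued in \cite{pbsr} and cannot be proved: in Example \ref{ex_iterates} the iterates escape to infinity, even when $U$ has a maximizer.

\section{Convergence Analysis}\label{sec_convergence}

We now prove Theorem \ref{thm_main}. Write $x_k:=\|\nabla U(h_k)\|$. By \eqref{eqn_oracle} and Jensen's inequality,
\begin{equation}\label{eqn_jensen}
0\leq x_k\leq\E_k\|\hat g_k\|\leq\sigma.
\end{equation}

The first step is the standard ascent inequality. Applying \eqref{eqn_remainder} with $v=\eta_k\hat g_k$, and then \eqref{eqn_oracle}, gives
\begin{equation*}
\E[U(h_{k+1})]-\E[U(h_k)]\geq\eta_k\E[x_k^2]-K\sigma^2\eta_k^2.
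\end{equation*}
The left side telescopes and $|U|\leq B_r/(1-\gamma)$, so
\begin{equation}\label{eqn_first_series}
\sum_{k=0}^\infty\eta_k\E[x_k^2]
\leq\frac{2B_r}{1-\gamma}+K\sigma^2\sum_{k=0}^\infty\eta_k^2<\infty.
\end{equation}

The second step shows that this series controls the increments of $x_k^3$. Let $d_k:=x_{k+1}-x_k$, so that $|d_k|\leq L\eta_k\|\hat g_k\|$ by Proposition \ref{prop_smooth}. Expanding the cube,
\begin{equation*}
x_{k+1}^3-x_k^3=3x_k^2d_k+(2x_k+x_{k+1})\,d_k^2.
\end{equation*}
By \eqref{eqn_oracle} and \eqref{eqn_jensen} we have $\E_k|d_k|\leq L\sigma\eta_k$, $\E_k[d_k^2]\leq L^2\sigma^2\eta_k^2$ and $2x_k+x_{k+1}\leq3\sigma$. As $x_k$ is $\cF_k$-measurable,
\begin{equation}\label{eqn_second_series}
\E\big|x_{k+1}^3-x_k^3\big|
\leq3L\sigma\,\eta_k\E[x_k^2]+3L^2\sigma^3\eta_k^2.
\end{equation}
The right side is summable by \eqref{eqn_steps} and \eqref{eqn_first_series}.

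A nonnegative series with finite expectation is finite almost surely. Thus, with probability one,
\begin{equation*}
\sum_{k=0}^\infty\big|x_{k+1}^3-x_k^3\big|<\infty
\quad\text{and}\quad
\sum_{k=0}^\infty\eta_kx_k^2<\infty.
\end{equation*}
By the first bound $x_k$ has a limit. By the second that limit is zero, since $\sum_k\eta_k=\infty$. This is \eqref{eqn_conclusion}, and limit points are critical because $\nabla U$ is continuous. \hfill$\square$

\section{Sparse Policy Gradient}\label{sec_sparse}

Each update \eqref{eqn_update} adds one kernel to the policy. The sparse algorithm of \cite{pbsr} uses a constant step size $\eta>0$ and prunes kernels within an error budget $\epsilon>0$. It is analyzed there as the recursion
\begin{equation}\label{eqn_sparse}
h_{k+1}=h_k+\eta\hat g_k+b_k,\qquad\|b_k\|\leq\epsilon.
\end{equation}
The convergence guarantee in \cite[Theorem 2]{pbsr} also follows from \eqref{eqn_remainder} by telescoping.

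\begin{theorem}\label{thm_sparse}
Let Assumption \ref{ass_reward}, \eqref{eqn_oracle} and \eqref{eqn_sparse} hold, and set $C:=K(\sigma+\epsilon/\eta)^2$. Then, with probability one,
\begin{equation*}
\liminf_{k\to\infty}\|\nabla U(h_k)\|\leq
\rho:=\frac{\epsilon+\sqrt{\epsilon^2+4\eta^3C}}{2\eta}.
\end{equation*}
\end{theorem}

\begin{proof}
The polynomial $q(x):=\eta x^2-\epsilon x-\eta^2C$ is positive and increasing on $(\rho,\infty)$. Again let $x_k=\|\nabla U(h_k)\|$. Since $\E_k\|h_{k+1}-h_k\|^2\leq(\eta\sigma+\epsilon)^2$, the bound \eqref{eqn_remainder} gives $\E_k[U(h_{k+1})]-U(h_k)\geq q(x_k)$. Fix $\beta>\rho$ and $m\geq0$, and let $G_k\in\cF_k$ be the event that $x_j\geq\beta$ for all $m\leq j\leq k$. For every $n\geq m$,
\begin{equation*}
q(\beta)\sum_{k=m}^n\mathbb{P}(G_k)
\leq\E\sum_{k=m}^n\mathbf{1}_{G_k}\big(U(h_{k+1})-U(h_k)\big).
\end{equation*}
The events $G_k$ decrease, so the sum on the right telescopes and is at most $2B_r/(1-\gamma)$. Hence $\mathbb{P}(\bigcap_{k\geq m}G_k)=0$. A union over all $m$ and all rational $\beta>\rho$ completes the proof.
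\end{proof}

The statement of \cite[Theorem 2]{pbsr} further asserts a constant bound on the number of kernels. Example \ref{ex_order} shows that no deterministic bound holds in general.

\section{Conclusion}

We have proved that stochastic policy gradient ascent in an RKHS drives the gradient to zero almost surely. The structure of the MDP enters through a quadratic remainder bound and the first two moments of the estimate. Given these, the series produced by the ascent inequality also bounds the total variation of the cubed gradient norm. There is therefore no need to study the accumulated noise or the excursions of the iterates.

\appendix

The following examples concern the two assertions in \cite{pbsr} that Theorems \ref{thm_main} and \ref{thm_sparse} leave out. They are not used in the proofs above. In both we take $p=1$, $\Sigma=1$, $h_0=0$ and the estimate \eqref{eqn_estimate}.

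\begin{example}[The policies need not converge]\label{ex_iterates}
Let $\cS$ be a single point and $\kappa=1$. Then $\cH=\R$ and $U(h)=\E[r(h+\xi)]/(1-\gamma)$ with $\xi\sim\mathcal{N}(0,1)$. For $r(a)=\tanh a$ we have $U'>0$ everywhere. There is then no critical point to which $h_k$ could converge.

Assuming that $U$ has a maximizer does not repair the statement. For $r(a)=-(a+3)e^{-(a+3)^2/2}$, a Gaussian integral gives
\begin{equation*}
U(h)=-\frac{(h+3)\,e^{-(h+3)^2/4}}{2\sqrt2\,(1-\gamma)}.
\end{equation*}
This function has its global maximum at $-3-\sqrt2$, and $U'>0$ on $[-1,\infty)$. Choose step sizes satisfying \eqref{eqn_steps} and $\sigma^2\sum_k\eta_k^2\leq1/2$. The martingale $N_k:=\sum_{j<k}\eta_j(\hat g_j-U'(h_j))$ has $\E[N_k^2]\leq1/2$. Doob's maximal inequality, $\mathbb{P}(\max_{k\leq n}|N_k|\geq1)\leq\E[N_n^2]$, shows that with probability at least $1/2$ we have $|N_k|<1$ for all $k$. On this event, induction gives
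\begin{equation*}
h_k=N_k+\sum_{j<k}\eta_jU'(h_j)>-1\quad\text{for all }k.
\end{equation*}
Now $U'$ is bounded away from zero on each interval $[-1,M]$, while $U'(h_k)\to0$ almost surely by Theorem \ref{thm_main}. Hence $h_k\to+\infty$ with probability at least $1/2$.
\end{example}

\begin{example}[The model order has no deterministic bound]\label{ex_order}
Let $\cS=[0,1]$ with a Gaussian kernel, let the states be independent and uniform whatever the actions, and let $r(s,a)=\tanh a$. Fix $m\geq2$ and disjoint closed intervals $I_0,\ldots,I_{m-1}\subset\cS$ of positive length. Gaussian kernels with distinct centers are linearly independent. By compactness there is $\delta>0$ such that, for any choice of one center in each interval, every kernel is at distance at least $\delta$ from the span of the others.

If both runs for $\hat Q$ in iteration $k$ have horizon zero, the new kernel has weight
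\begin{equation*}
\frac{\eta\,\zeta_T\big[\tanh(h_k(s_T)+\zeta_T)
-\tanh(h_k(s_T)-\zeta_T)\big]}{2(1-\gamma)},
\end{equation*}
which tends to infinity with $\zeta_T$. So, given any past, there is positive probability that the new center lies in $I_k$ and its weight exceeds $(1+\epsilon)/\delta$. With positive probability this happens for all $k<m$. In that case, removing any kernel during these iterations causes an error whose norm and squared norm both exceed $\epsilon$, even after refitting the other weights. Nothing is pruned, and $h_m$ requires $m$ kernels. Since $m$ is arbitrary, no constant bounds the model order almost surely.
\end{example}

\end{document}
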